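# A Simple Proof of the Oracle Property in Ultrahigh Dimensional Partially Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Cui, Guo and Zhang (2024) on the sparsity, convergence rate and asymptotic representation of a penalized profile least squares estimator. We first deduce all three conclusions from one uniform expansion of the gradient of the loss. We then prove this expansion by differentiating the local normal equations and applying the Cauchy–Schwarz inequality in a Sobolev space. The original ranges of the dimension, sparsity, bandwidth and tuning parameter are retained. We further record some conditions that the original proof uses without stating them, and show by an example that the claimed rate can fail without one of them.

## 1 Introduction

Data sets with far more covariates than observations are now routine, and a linear model is often too rigid for them. A common alternative is the partially linear single-index model
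$$Y=\eta(\alpha_0^\top X)+\beta_0^\top Z+\epsilon,\qquad E(\epsilon\mid X,Z)=0,\quad E(\epsilon^2\mid X,Z)=\sigma^2. \tag{1.1}$$
Here $\eta$ is unknown, $\|\alpha_0\|=1$ and $\alpha_{01}>0$. The dimension $q$ of $Z$ is fixed, while the dimension $p$ of $X$ may grow exponentially in a power of $n$.

For fixed $p$ the model is well understood; see Ichimura (1993), Carroll et al. (1997) and Liang et al. (2010). Growing dimension has been treated by dimension reduction (Zhang et al., 2012) and by wavelet sieves (Andresen, 2014). However, these works do not cover the kernel profile estimator in ultrahigh dimension. That case is Theorem 1 of Cui, Guo and Zhang (2024), henceforth CGZ, and theirs is the only proof we know. It uses a uniform convergence lemma for a growing family of kernel estimates, an explicit calculation of the leading terms of the differentiated smoother, and three separate decompositions with eighteen terms in all.

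We simplify the argument in three ways. Firstly, one deterministic inequality, with five remainder terms, gives the rate, the sparsity and the representation. Secondly, no leading bias term is computed. Thirdly, every kernel average is controlled by the same concentration inequality. This also supplies the uniformity in the parameter that is needed to substitute the estimator.

Two assumptions of CGZ turn out to be unnecessary. On the other hand, we must state some conditions that their theorem omits and their proof relies on. They are discussed in Section 2.1.

Several ingredients are borrowed. Minimizing on the true support and then checking the other coordinates is the scheme of Fan and Li (2001) and Fan and Lv (2011), which CGZ also follow. The orthogonality of the profile score is classical (Severini and Wong, 1992; Lam and Fan, 2008). Bounding an average uniformly over a Sobolev ball is in the spirit of Andrews (1994), and related expansions with estimated covariates appear in Mammen et al. (2012) and Escanciano et al. (2014). The bandwidth-weighted norm comes from smoothing spline theory (Shang and Cheng, 2013). A fine net of index vectors is used by Härdle et al. (1993).

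Section 2 defines the estimator and states the results. Section 3 concludes, and the Appendix contains the proofs.

## 2 The profile partial penalized estimator

Let $(X_i,Z_i,Y_i)$, $i\le n$, be independent observations from (1.1). Write $P_n$ for the sample average and $P$ for the expectation. The parameter is $\theta=(\beta,\alpha_2,\dots,\alpha_p)$, with $\alpha_1=(1-\sum_{j\ge2}\alpha_j^2)^{1/2}$. Put $t=\alpha^\top X$ and $y=Y-\beta^\top Z$. For a kernel $K$ and a bandwidth $h$, the local linear fit $(\hat\eta_0(x),\hat\eta_1(x))$ minimizes
$$P_n\,K\{(t-x)/h\}\{y-\eta_0-\eta_1(t-x)\}^2 .$$
The loss and the penalized criterion are
$$\ell(\theta)=\tfrac12P_n\{y-\hat\eta_0(t)\}^2,\qquad Q_n(\theta)=\ell(\theta)+\sum_{j\ge2}p_\lambda(|\alpha_j|). \tag{2.1}$$

### 2.1 Theoretical results

The penalty is increasing, concave and continuously differentiable, and $p'_\lambda(0+)/\lambda$ is a positive constant. Let $\mathcal A=\{j\ge2:\alpha_{0j}\ne0\}$, $s=|\mathcal A|\ge1$, $\mathcal A^*=\mathcal A\cup\{1\}$ and $l_n=\min_{j\in\mathcal A}|\alpha_{0j}|/2$. Let $\vartheta=(\beta,\alpha_{\mathcal A})$ and $J=\partial\alpha_{\mathcal A^*}/\partial\alpha_{\mathcal A}$. Define
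$$\mu_1(t)=E(X_{\mathcal A^*}\mid t),\quad \mu_2(t)=E(Z\mid t),\quad \tilde X=X_{\mathcal A^*}-\mu_1(t),\quad \tilde Z=Z-\mu_2(t).$$
At the true parameter we write $t^\star,\tilde X^\star,\tilde Z^\star,J_0$. Finally, set
$$L=\begin{pmatrix}\tilde Z^\star\\ \eta'(t^\star)J_0^\top\tilde X^\star\end{pmatrix},\qquad \Sigma^\star=ELL^\top,\qquad c_n=h^2+\sqrt{\log n/(nh^3)}.$$

Below are the parts of the conditions of CGZ that we use, with their labels. Statements involving $t$ hold for $\alpha$ supported on $\mathcal A^*$ with $\|\alpha-\alpha_0\|=O(\sqrt{s/n})$. The letters $c,C$ denote positive constants.

- **(A1)** The eigenvalues of $\Sigma^\star$ lie in $[c,C]$, and $\max_j|X_j|\le C$.
- **(A2)** For some $\varpi\ge8$ and $\varsigma>0$, $l_n\gg\lambda\gg\max\{n^{1/\varpi+\varsigma}c_n,\ n^{1/\varpi+\varsigma}\sqrt{s/n},\ \sqrt{\log p/n}\}$. Also $p'_\lambda(l_n)=o((ns)^{-1/2})$.
- **(A3)** $E|\epsilon|^\varpi\le C$, $\log p=o(n^{1-2/\varpi-\varsigma})$ and $E(\|\tilde Z\|^4\mid t)\le C$.
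- **(A4)** $\eta'$ and $\eta''$ are bounded. The density $f$ of $t$ lies in $[c,C]$ on $\mathcal D$. The coordinates of $(f\mu_1)'$, $(f\mu_2)'$ and $\mu_2$ are $C$-Lipschitz there.
- **(A5)** $K$ is symmetric, $u^4K$ and $u^4K'$ are square integrable, and $|(u^2K')'|\le C(1+|u|)^{-1-c}$.
- **(A6a)** $s=o(n^{1/2})$, $h\log n\to0$, $nh^8\to0$, $nh^3/(s\log n)\to\infty$ and $nh^4/\log^2n\to\infty$.
- **(A6b)** $sh\log n\to0$, $nsh^8\to0$, $nh^3/(s^3\log n)\to\infty$ and $nh^4/(s\log^2n)\to\infty$.

We do not need their bound on the local concavity of the penalty, or their $\|\cdot\|_{2,\infty}$ bound on the inactive covariates. The next two conditions are not in their list.

- **(S1)** The set $\mathcal D=\mathcal D_\alpha$ is the support of $t$ and is an interval, on which $f'$ is $C$-Lipschitz. The kernel is a probability density with Lipschitz derivative. Moreover $\alpha_{01}\ge c$ and $\|EZ\|\le C$.
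- **(S2)** $\min(\Lambda,sh)\le C$, where $\Lambda=1+\lambda_{\max}(E\tilde X^\star\tilde X^{\star\top})$.

Condition (S1) spells out the setting of the original proof. That proof divides by $f$ at every observed index, expands a differentiated kernel average as a multiple of $f'$ plus $O(h^2)$, and treats $J$ as bounded and Lipschitz. It also needs its uniform convergence lemma for $K'$, which requires bounded $K''$.

Condition (S2) holds automatically under (A6b). By (A1) it also holds when $\inf|\eta'|>0$. CGZ count $\{(\alpha-\alpha_0)^\top X\}^2$ as having mean $O(s/n)$ when they expand their kernel sum $T_{01}$, and this presupposes the stronger condition $\Lambda\le C$.

As in the proof of CGZ, the estimator is a local minimizer.

**Theorem 1.** *Assume (A1)–(A6a), (S1) and (S2). There is an estimator $\hat\theta$ such that*

*(i) with probability tending to one, $\hat\theta$ is a local minimizer of $Q_n$ and $\hat\alpha_j=0$ for all $j\notin\mathcal A^*$;*

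*(ii) $\|\hat\vartheta-\vartheta_0\|=O_p(\sqrt{s/n})$.*

*If (A6b) also holds, every such estimator satisfies*
$$\Big\|\sqrt n(\hat\vartheta-\vartheta_0)-\Sigma^{\star-1}\frac1{\sqrt n}\sum_{i=1}^n\epsilon_iL_i\Big\|=o_p(1). \tag{2.2}$$

The next result shows that (S2) cannot simply be deleted.

**Proposition 1.** *There is a sequence of models with a fixed link function, satisfying (S1) and all of (A1)–(A6a) as stated by CGZ, in which no estimator satisfies (i) and (ii).*

## 3 Conclusions and discussions

The proof rests on one observation. The fitted residual and its derivative differ from their ideal versions only through small random functions of the index. The average of a variable times such a function is bounded by the Cauchy–Schwarz inequality in a Sobolev space, however the function depends on the data. The same bound serves the inactive coordinates, whose conditional means need not be smooth. We have not treated the two testing theorems of CGZ.

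## Appendix: Technical Proofs

Put
$$d=\sqrt{s/n},\quad \rho=s/\sqrt n,\quad b=n^{1/\varpi}\log n,\quad H=s\log n,\quad r=h^2+(nh)^{-1/2}+\sqrt{H/n}.$$
For fixed $\tau$, let $\mathcal B_\tau$ be the set of $\theta$ with $\alpha$ supported on $\mathcal A^*$ and $\|\delta\|\le\tau d$, where $\delta=\vartheta-\vartheta_0$. On this set we identify $\alpha$ with $\alpha_{\mathcal A^*}$. Constants in $\lesssim$ may depend on $\tau$, and $n$ is large.

The rate conditions imply
$$\omega_n:=\sqrt n\,r^2+r\sqrt{\log n/h^3}+\sqrt{\rho\Lambda\log n}+b\rho\log n\to0. \tag{A.1}$$
Indeed, $4sl_n^2\le1$, so (A2) gives $n^{1/\varpi+\varsigma}\{\rho+\sqrt{s/(nh^3)}\}\to0$. Together with (A6a), this handles all terms but the third. For the third, (S2) gives either $\Lambda\le C$ or $\Lambda\lesssim s\lesssim1/h$. In the latter case $\rho\Lambda\log n\lesssim\log n/(\sqrt nh^2)\to0$. Note that (A.1) gives $r\le h^{3/2}$.

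Under (A6b) we have $H\le1/h$ and $s^6\log^4n/n=(sh\log n)^3\cdot s^3\log n/(nh^3)\to0$. Therefore
$$s\omega_n^2\lesssim nsh^8+sh\log n+\frac{s\log n}{nh^4}+\frac{s^3\log n}{\sqrt n}\to0. \tag{A.2}$$

Theorem 1 follows from the next lemma, which is proved afterwards. Let $U_n=P_n\epsilon L$.

**Lemma A.1.** *Assume (A1)–(A6a), (S1) and (S2). With probability tending to one, $\ell$ is continuously differentiable in all coordinates near $\mathcal B_\tau$, and throughout $\mathcal B_\tau$,*
$$\|\nabla_\vartheta\ell-\Sigma^\star\delta+U_n\|\lesssim d\,\omega_n,\qquad \max_{j\notin\mathcal A^*}|\partial\ell/\partial\alpha_j|\lesssim r+\sqrt{\log p/n}.$$

**Proof of Theorem 1.**

*Step 1: Consistency on the true support.* On $\mathcal B_\tau$ the coordinates in $\mathcal A$ exceed $l_n$ in modulus. The penalty there has gradient of norm at most $\sqrt s\,p'_\lambda(l_n)=o(n^{-1/2})$. Hence
$$\nabla_\vartheta Q_n=\Sigma^\star\delta-U_n+O(d\omega_n)+o(n^{-1/2}). \tag{A.3}$$
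We have $E\|U_n\|^2=\sigma^2\operatorname{tr}\Sigma^\star/n\le Cd^2$. Thus $\delta^\top\nabla_\vartheta Q_n>0$ on the whole sphere $\|\delta\|=\tau d$ with probability at least $1-C/\tau^2-o(1)$, where $C$ is free of $\tau$. The minimum of $Q_n$ over $\mathcal B_\tau$ is then attained off the sphere.

*Step 2: Sparsity.* By (A2), $r+\sqrt{\log p/n}=o(\lambda)$. In a small full-dimensional neighbourhood of this minimizer we therefore have, for $j\notin\mathcal A^*$,
$$|\partial\ell/\partial\alpha_j|\le p'_\lambda(0+)/2\le p'_\lambda(|\alpha_j|).$$
Setting these coordinates to zero cannot increase $Q_n$, so the point is a local minimizer in the full space. Take for $\hat\theta$ a local minimizer lying in $\mathcal B_\tau$, with $\tau$ the least positive integer for which one exists. By Step 1 this integer is $O_p(1)$, which proves (i) and (ii).

*Step 3: Asymptotic representation.* At $\hat\theta$ the left side of (A.3) vanishes. Multiplying by $\sqrt n\,\Sigma^{\star-1}$ and using (A.2) gives (2.2). ∎

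We prepare the proof of Lemma A.1 with a concentration bound, a population calculation and a deterministic inequality.

By (A4) and (S1), $\mathcal D$ has length of order one, and $\mu_2$ is bounded. A bounded function with Lipschitz derivative on such an interval has bounded derivative. Thus $f$ and the coordinates of $\mu_1,\mu_2$ are uniformly bounded together with their first two derivatives, the second taken almost everywhere. By (A3), the single-observation event
$$\Omega=\{|\epsilon|\le b,\ \|Z\|\le n^{1/4}\log n\}$$
has $P(\Omega^c)=o(1/n)$.

**Lemma A.2.** *Consider at most $\exp(CH_*)$ functions $W$ of one observation, each with values in a separable Hilbert space, where $H_*\ge\log n$. Suppose that $E\|W\|^2\le V^2$, that $E\langle W,g\rangle^2\le w^2\|g\|^2$ for all $g$, and that $\|W\|\le B$ on $\Omega$. Then, with probability tending to one,*
$$\max_W\|(P_n-P)W\|\lesssim V/\sqrt n+w\sqrt{H_*/n}+BH_*/n.$$

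*Proof.* We use Talagrand's inequality in the form of Bousquet (2002, Theorem 2.3). For independent copies $W_i$ of a centred vector with $\|W\|\le B$ and $E\langle W,g\rangle^2\le w^2\|g\|^2$, it states that $\Xi=\|\sum_iW_i\|$ satisfies
$$\Pr\{\Xi>E\Xi+\sqrt{2x(nw^2+2BE\Xi)}+Bx/3\}\le \exp(-x).$$
Apply this to $W1_\Omega$ minus its mean, which is bounded by $2B$. Use $E\Xi\le V\sqrt n$, take $x=(C+1)H_*$, and sum over $W$. Truncation moves each mean by at most $VP(\Omega^c)^{1/2}\le V/\sqrt n$. With probability tending to one it alters no observation. ∎

Fix $\theta\in\mathcal B_\tau$. We compare the local fit with the nonrandom function
$$\eta_\theta(x)=\eta\{x-(\alpha-\alpha_0)^\top\mu_1(x)\}-(\beta-\beta_0)^\top\mu_2(x).$$
The argument of $\eta$ equals $E(t^\star\mid t=x)$, so it lies in $\mathcal D_{\alpha_0}$. Since $\|\alpha-\alpha_0\|_1\lesssim\rho$, the function $\eta_\theta$ has two bounded derivatives, and $\eta_\theta'(t)=\eta'(t^\star)+O(\rho)$. Put $e=y-\eta_\theta(t)$. Then $e=\epsilon+m$, where
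$$m=\eta(t^\star)-\eta\{t^\star+(\alpha-\alpha_0)^\top\tilde X\}-(\beta-\beta_0)^\top\tilde Z. \tag{A.4}$$

Moving $\theta$ in a given direction changes $t$ at some rate $v$ and $y$ at some rate $-z$. We write $v=\bar v(t)+\tilde v$ and $z=\bar z(t)+\tilde z$ as follows.

- An *active* direction is a unit vector $a=(a_1,a_2)\in\mathbb R^q\times\mathbb R^s$. Here $z=a_1^\top Z$ and $v=(Ja_2)^\top X_{\mathcal A^*}$. Let $\bar v,\bar z$ be their conditional means given $t$, and let $M=\sqrt s$.
- An *inactive* direction is a coordinate $j\notin\mathcal A^*$. Here $v=X_j$ and $z=0$. Let $\bar v=\bar z=0$ and $M=1$.

In both cases the first two derivatives of $\bar v$ and $\bar z$ are $O(M)$. Put $\tilde L=\tilde z+\eta'_\theta(t)\tilde v$.

**Lemma A.3.** *For an active direction,*
$$E\tilde v^2\lesssim\Lambda,\qquad E(\tilde L-a^\top L)^2\lesssim\rho\Lambda,\qquad E(m+\delta^\top L)^2\lesssim d^2\rho\Lambda.$$
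*In particular, $E\tilde L^2\lesssim1$ and $Em^2\lesssim d^2$.*

*Proof.* Let $V$ be a linear combination of $(Z,X_{\mathcal A^*})$ with a unit coefficient vector. Its conditional means $g(t)$ and $g^\star(t^\star)$ are $C\sqrt s$-Lipschitz functions. Put $\tilde V=V-g(t)$ and $\tilde V^\star=V-g^\star(t^\star)$. Each is orthogonal to all functions of its own index, so
$$E(\tilde V-\tilde V^\star)^2=E\tilde V\{g^\star(t^\star)-g^\star(E(t^\star\mid t))\}+E\tilde V^\star\{g(t)-g(E(t\mid t^\star))\}.$$
The arguments in the two braces differ by $|(\alpha-\alpha_0)^\top\tilde X|$ and $|(\alpha-\alpha_0)^\top\tilde X^\star|$ respectively. If $\gamma^2$ is the supremum of the left side over $V$, the Cauchy–Schwarz inequality gives $\gamma^2\lesssim\rho(\sqrt\Lambda+\gamma)^2$. As $\rho\to0$, we obtain $\gamma^2\lesssim\rho\Lambda$.

The first claim follows. For the second, use also $\eta_\theta'(t)=\eta'(t^\star)+O(\rho)$ and $J=J_0+O(d)$. For the third, expand (A.4) to first order and use $\|\alpha-\alpha_0-J_0(\alpha_{\mathcal A}-\alpha_{0\mathcal A})\|\lesssim d^2$. The Taylor remainder is at most $C\rho|(\alpha-\alpha_0)^\top\tilde X|$, which has $L^2$ norm $O(\rho d\sqrt\Lambda)$. ∎

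We now introduce the Sobolev space $\mathbb H$ with norm
$$\|g\|_h^2=\int_{\mathcal D}(g^2+h^2g'^2).$$
Averaging over an interval of length $h$ gives $\sup g^2\le h^{-1}\int g^2+2\int|gg'|\le2\|g\|_h^2/h$.

Call a function $F$ *tame* if $|F|\le C$ and $h|F'|\le C+F_1$ with $\int F_1^2\le Ch$. By the last bound, a tame $F$ satisfies $\|Fg\|_h\lesssim\|g\|_h$, and every $F$ with $\|F\|_h\lesssim\sqrt h$ is tame. Sums and products of tame functions are tame, as is the reciprocal of one that is bounded away from zero. Vectors and matrices are treated entrywise.

For $t,x\in\mathcal D$, put
$$u=(t-x)/h,\qquad \phi=(1,u)^\top,\qquad k(u)=K(u)\phi,\qquad k_h^{(l)}=h^{-1}k^{(l)}(u).$$
Conditions (A5) and (S1), the Cauchy–Schwarz inequality and the identity $u^2K''=(u^2K')'-2uK'$ give, for $l=0,1$,
$$(1+|u|)^2k^{(l)}\in L^1,\qquad(1+|u|)^3k^{(l)}\in L^2,\qquad \bar K:=(1+|u|)(|k|+|k'|+|k''|)\in L^1\cap L^2. \tag{A.5}$$

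Say that $\psi(t,x)$ has *degree* $j$ if $|\psi|\lesssim(1+|u|)^j$ and $h|\nabla\psi|\lesssim(1+|u|)^{j-1}$. Define
$$D=\frac{\bar v(t)-\bar v(x)}{Mh},\qquad R_g=\frac{g(t)-g(x)-g'(x)(t-x)}{h^2},\qquad R=R_{\eta_\theta}.$$
We need only the following functions $\psi$:

- $1,\ u,\ D$, of degree one;
- $uD,\ R,\ R_{\bar v}/M,\ R_{\bar z}/M$, of degree two;
- $DR$, of degree three.

Since $h|u|\le C$, multiplying a function of degree $j$ by $h^{j-1}$ gives one of degree one.

Let $\mathcal K$ be the finite family of maps $t\mapsto\kappa_t\in\mathbb H$ consisting of the entries of $h^{j-1}\psi k_h^{(l)}$, $l=0,1$, and of the element that represents evaluation at $t$. Each satisfies
$$\|\kappa_t\|_h\lesssim h^{-1/2},\qquad\int_{\mathcal D}\langle\kappa_t,g\rangle_h^2\,dt\lesssim\|g\|_h^2. \tag{A.6}$$
For evaluation this is immediate. For the others it follows from $|\kappa_t|+h|\partial_x\kappa_t|\lesssim h^{-1}\bar K(u)$ and Young's convolution inequality. For a variable $\xi$, set
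$$[\xi]=\max_{\mathcal K}\|P_n\xi\kappa_t\|_h,\qquad[\xi]_0=\max_{\mathcal K}\|(P_n-P)\xi\kappa_t\|_h.$$
For every $g\in\mathbb H$, even one that depends on the data,
$$|P_n\xi g(t)|\le[\xi]\,\|g\|_h. \tag{A.7}$$

**Lemma A.4.** *Suppose that $[1]_0+[e]\lesssim r$ and $[e\tilde v]+h[\tilde v]+h[\tilde z]\lesssim N$. Then $S(x)=P_nk_h\phi^\top$ and its inverse are bounded on $\mathcal D$, and the derivative $\dot\ell$ in the given direction satisfies*
$$|\dot\ell+P_ne\tilde L|\lesssim r(Mr+N/h).$$

*Proof.* *(a) Kernel averages.* We claim that, for $l=0,1$ and the listed $\psi$,
$$P_n\psi k_h^{(l)}\text{ is tame if }j\le2,\qquad h^2\|P_n\psi k'_h\|_h\lesssim r\text{ if }j\le3. \tag{A.8}$$
Replacing $P_n$ by $P$ costs $O(h^{1-j}r)$ in norm, and $r/h\le\sqrt h$. It therefore suffices to treat $P$. For $j\le3$, integration by parts gives
$$P\psi k_h^{(l+1)}=\big[k^{(l)}(u)\psi f\big]_{t\in\partial\mathcal D}-\int_{\mathcal D} k_h^{(l)}\,h\partial_t(\psi f)\,dt.$$
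By (A.5), the integral is bounded and the boundary term has $L^2(dx)$ norm $O(\sqrt h)$. Moreover,
$$h\partial_xP\psi k_h^{(l)}=P(h\partial_x\psi)k_h^{(l)}-P\psi k_h^{(l+1)},$$
and the first term on the right is bounded. For $j\le2$, $P\psi k_h^{(l)}$ is itself bounded. These facts prove (A.8).

For each $x\in\mathcal D$, the range of $u$ contains $[0,c/h]$ or $[-c/h,0]$. Hence $Pk_h\phi^\top$ is uniformly positive definite. As $S$ differs from it by $O(r/\sqrt h)$, both $S$ and $S^{-1}$ are tame.

*(b) The fit.* Let $\Delta=(\Delta_0,\Delta_1)^\top=(\hat\eta_0-\eta_\theta,\ h\hat\eta_1-h\eta'_\theta)^\top$. The normal equations at $x$ read
$$P_nk_h\hat e=0,\qquad\hat e:=y-\hat\eta_0(x)-\hat\eta_1(x)(t-x)=e+h^2R-\phi^\top\Delta. \tag{A.9}$$
Thus $\Delta=S^{-1}P_nk_h(e+h^2R)$ has norm $O(r)$. In particular, $\Delta/h$ and $\hat\eta_1$ are tame. In the same way, the local linear fits $\hat v,\hat z$ of $v,z$ satisfy
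$$\|\hat v-\bar v\|_h+\|\hat z-\bar z\|_h\lesssim Mh^2+N/h.$$

Put $T_\xi=(1,0)S^{-1}P_nk_h'\xi\hat e$, and insert the three terms of $\hat e$ from (A.9). For $\xi=1$ and $\xi=D$, the bound on $[e]$ and (A.8) give $\|T_\xi\|_h\lesssim r$. For $\xi=\tilde v$, write $\hat e=e+h(hR-\phi^\top\Delta/h)$ to obtain $\|T_{\tilde v}\|_h\lesssim[e\tilde v]+h[\tilde v]\lesssim N$.

*(c) The derivative.* Differentiate $P_nk_h\hat e=0$ at the moving point $x=t_i$. The difference $t-x$ changes at rate $v-v_i=\tilde v+MhD-\tilde v_i$. Solving with $S^{-1}$ shows that the fitted value $\hat\eta_0(t_i)$ changes at rate
$$h^{-1}T_{v-v_i}-\hat z-\hat\eta_1(\hat v-v_i),$$
all functions being evaluated at $t_i$. Therefore the residual $e_i-\Delta_0(t_i)$ has derivative $-\{\tilde L_i+\tilde v_ig_1(t_i)+g_2(t_i)\}$, where
$$g_1=(\Delta_1-T_1)/h,\qquad g_2=\bar z-\hat z+\hat\eta_1(\bar v-\hat v)+MT_D+T_{\tilde v}/h.$$
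By (b), $\|g_1\|_h\lesssim r/h$, so $g_1$ is tame, and $\|g_2\|_h\lesssim Mr+N/h$. Multiplying out gives the exact identity
$$-\dot\ell-P_ne\tilde L=P_ne\tilde vg_1+P_neg_2-P_n\tilde z\Delta_0-P_n\tilde v(\eta_\theta'+g_1)\Delta_0-P_n\Delta_0g_2.$$
By (A.7), the first, third and fourth terms are $O(rN/h)$, and the second is $O(r\|g_2\|_h)$. The fifth is at most $|P\Delta_0g_2|+[1]_0\|\Delta_0g_2\|_h\lesssim r\|g_2\|_h$ in modulus. ∎

**Proof of Lemma A.1.** Let $\theta$ range over an $n^{-C_0}$-net of $\mathcal B_\tau$, with $C_0$ chosen below, and let $a$ range over a $1/2$-net of the unit sphere. There are at most $\exp(CH)$ pairs. We use Lemma A.2 with $H_*=H$, except for variables involving an inactive $X_j$, where $H_*=H'=H+\log p$.

*The hypotheses of Lemma A.4.* By (A.6), for $W=\xi\kappa_t$ we may take
$$V^2=CE\xi^2/h,\qquad w^2=w_\xi^2=C\min\{\sup_tE(\xi^2\mid t),\ E\xi^2/h\},\qquad B=Ch^{-1/2}\sup_\Omega|\xi|.$$
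By (A.4), $|m|\lesssim d(\sqrt s+\|Z\|)$, which is $O(\sqrt\rho\log n)=o(1)$ on $\Omega$. Also $Ee^2\tilde v^2\lesssim\Lambda+sEm^2\lesssim\Lambda$. This gives the three middle columns below, up to constants.

| $\xi$ | $E(\xi^2\mid t)$ | $E\xi^2$ | bound on $\Omega$ | $[\xi]_0$ |
|---|---|---|---|---|
| $1,\ e$ | $1$ | $1$ | $b$ | $r$ |
| $\tilde v,\ \tilde z,\ e\tilde v$ (active) | $s$ | $\Lambda$ | $b\sqrt s+n^{1/4}\log n$ | $\sqrt{H/(nh)}$ |
| $X_j,\ eX_j$ (inactive) | $1$ | $1$ | $b$ | $\sqrt{H'/(nh)}$ |

The last column is the conclusion of Lemma A.2. The first row uses $bH\le\sqrt n$. The second uses $(b^2s+\sqrt n\log^2n)H\le n$, together with $w_\xi^2\lesssim1/h$, which is (S2). The third uses $b^2H'\le n$. These rate inequalities follow from (A.1) and (A3).

The means $P\xi\kappa_t$ vanish for the active $\tilde v,\tilde z$, and have norm $O(1)$ for $X_j$. For $\xi\in\{1,\tilde v,X_j\}$, the Cauchy–Schwarz inequality gives
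$$\|Pe\xi\kappa_t\|_h=\|Pm\xi\kappa_t\|_h\lesssim d\,w_\xi.$$
Hence Lemma A.4 applies with $N=\sqrt{H/(nh)}$ in active directions, and with $N=h+\sqrt{H'/(nh)}$ in inactive ones.

*Inactive directions.* The variable $e\tilde L=eX_j\eta'_\theta(t)$ has mean $O(d)$ and bounded variance, and it is $O(b)$ on $\Omega$. By Lemma A.2 its sample average is $O(\sqrt{H'/n})$. Since $r\le h^{3/2}$, Lemma A.4 gives
$$|\dot\ell|\lesssim r+\sqrt{H'/n}\lesssim r+\sqrt{\log p/n}.$$

*Active directions.* The remainder in Lemma A.4 is $O(d\omega_n)$. It remains to treat
$$W=e\tilde L-\epsilon a^\top L=\epsilon(\tilde L-a^\top L)+m\tilde L.$$
By Lemma A.3, $PW=-a^\top\Sigma^\star\delta+O(d\sqrt{\rho\Lambda})$. Since $|\tilde L|\lesssim\sqrt s+\|Z\|$,
$$Em^2\tilde L^2\lesssim d^2\{sE\tilde L^2+E\|Z\|^2(s+\|Z\|^2)\}\lesssim\rho^2,$$
so $EW^2\lesssim\rho\Lambda$. On $\Omega$ we have $|W|\lesssim b\sqrt s+d\sqrt n\log^2n\lesssim b\sqrt s$. Lemma A.2 now gives
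$$|(P_n-P)W|\lesssim d\{\sqrt{\rho\Lambda\log n}+b\rho\log n\}\le d\omega_n.$$
A vector's norm is at most twice its largest inner product with the net of directions. Both assertions therefore hold at all net points $\theta$.

*Between net points.* The loss is a polynomial of fixed degree, with $n^{O(1)}$ terms, in the quantities $y_j-y_i$, $u_{ij}=(t_j-t_i)/h$, $K(u_{ij})$ and $1/\det S(t_i)$. When all observations lie in $\Omega$, these quantities are $O(n)$ at net points, and $\det S(t_i)\ge c$ there. The functions $K$ and $K'$ are bounded and Lipschitz. For a large absolute constant $C_0$, a move of length $2n^{-C_0}$ from a net point therefore keeps $\det S(t_i)\ge c/2$ and changes each partial derivative of $\ell$ by at most $n^{-2}$. This is negligible in both assertions. ∎

**Proof of Proposition 1.**

*The model.* Take no linear part and $\epsilon=0$; the conditions exclude neither. Let $s\asymp n^{0.48}$ be even, and let $p=s+1$, $h=n^{-1/7}$ and $\lambda=n^{-1/4}$. Let $K$ be a smooth symmetric density supported on $[-1,1]$ with $K(0)>0$. Take
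$$p_\lambda'(x)=\max\{\lambda-x,\ \min(\lambda,\lambda^3)\},\qquad\eta(x)=x^{203}\sin(x^{-100})\in C^2[0,1].$$
With $\mathbf 1$ the vector of $s/2$ ones, define the orthogonal vectors
$$\alpha_0=6^{-1/2}\big(1,\ \sqrt{2/s}\,\mathbf 1,\ 2\sqrt{2/s}\,\mathbf 1\big),\qquad w=(0,\ 2\cdot\mathbf 1,\ -\mathbf 1).$$
Conditions (A2), (A5) and (A6a) hold with $\varpi=1/\varsigma=1000$. This includes the local concavity bound, because the penalty is linear beyond $\lambda$.

Let $\zeta$ be a centred vector with bounded coordinates whose covariance is the projection onto $\{\alpha_0,w\}^\perp$. To construct one, centre independent signs within each of the two blocks, and put one more sign on the remaining unit direction. Let $t^\star$ be uniform on $[0,1]$ and $\xi$ a random sign, with $t^\star,\xi,\zeta$ independent. For a nonzero smooth $\chi$ compactly supported in $(1,2)$ and $x_0=s^{-1/211}$, set
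$$X=t^\star\alpha_0+x_0^3\chi(t^\star/x_0)\,\xi w+\chi(2t^\star)\,\zeta.$$

The matrix $E\eta'(t^\star)^2\tilde X^\star\tilde X^{\star\top}$ has an eigenvalue of order $sx_0^{6+1+204}=1$ along $w$, and a constant positive eigenvalue on $\{\alpha_0,w\}^\perp$. This gives (A1). Condition (A3) is immediate, as $X$ is bounded and there are no inactive coordinates.

For $\theta\in\mathcal B_\tau$ and fixed $(\xi,\zeta)$, the map $t^\star\mapsto t$ sends $[0,1]$ onto $[0,\alpha^\top\alpha_0]$ and is within $O(\rho)$ of the identity in $C^3$. By a change of variables, $f=1+O(\rho)$, and $f$ and $f\mu_1$ have two bounded derivatives. This gives (A4) and (S1).

*No stationary point.* Move $\alpha$ in the tangent direction $w-(\alpha^\top w)\alpha$. Throughout $\mathcal B_\tau$, the penalty has derivative
$$\lambda^3\{s/2+O(\rho\sqrt s)\}\asymp n^{-0.27}.$$
We show that the derivative of the loss is of smaller order.

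The bounds on $S$ and $S^{-1}$ obtained above did not use (S2). With probability tending to one they hold at every $t_i$, throughout $\mathcal B_\tau$. Since $K(0)>0$, each window $I_i=\{j:|t_j-t_i|\le h\}$ then has $O(nh)$ elements. The local linear weights sum to one, vanish outside $I_i$ and are $O(1/(nh))$. Their derivatives are at most $C\max_{j\in I_i}|v_j-v_i|/(nh^2)$. Consequently,
$$|\dot\ell|\lesssim\frac1n\sum_i\Big(\frac1{nh}\sum_{j\in I_i}|Y_j-Y_i|\Big)^2\max_{j\in I_i}\frac{|v_j-v_i|}h.$$
We apply this separately to the two parts of $v=w^\top X-(\alpha^\top w)t$, noting that $|\alpha^\top w|\lesssim\rho$ and $h+\rho=o(x_0)$.

The part $w^\top X$ is $O(sx_0^3)$ and vanishes unless $t^\star\le2x_0$. In a window containing such a point, all responses are $O(x_0^{203})$. This part contributes $O(sx_0^{409}/h)=O(n^{-0.3})$.

For the part $t$, the maximum is at most one. For $j\in I_i$ we have $|Y_j-Y_i|\lesssim h+|\alpha^\top\zeta_i|+|\alpha^\top\zeta_j|$. In the windows just described this holds because $x_0^{203}\le h$, and elsewhere because $\eta$ is Lipschitz. The Frobenius norm of $(P_n-P)\zeta\zeta^\top$ is $O_p(\rho)$, so $P_n(\alpha^\top\zeta)^2\lesssim d^2$ uniformly. This part contributes $O(h^2+d^2)=O(n^{-2/7})$.

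Both contributions are $o(n^{-0.27})$. Thus, for every fixed $\tau$, with probability tending to one $Q_n$ has no local minimizer in $\mathcal B_\tau$. ∎
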